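\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\fb}{=_{\mathit{fix}\beta}}
\newcommand{\fix}{\mathit{fix}\,}
\newcommand{\gr}[1]{\lfloor #1\rfloor}
\newcommand{\gd}[1]{\langle #1\rangle}
\newcommand{\inst}{\mathit{inst}}
\newcommand{\seq}{\longrightarrow}
\newcommand{\co}{\looparrowright}
\newcommand{\T}{\mathcal{T}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Mod}{\mathcal{M}}
\newcommand{\add}{\mathit{add}}
\newcommand{\fibs}{\mathit{fibs}}
\newcommand{\ev}{\mathit{ev}}
\newcommand{\often}{\mathit{often}}
\newcommand{\Num}{\mathit{Num}}

\begin{document}
\title{Coinductive Uniform Proofs\\ for Hereditary Harrop Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Coinductive uniform proofs are known to be sound for first-order Horn programs, provided that all fixed-point terms are guarded. We define coinductive Kripke models for arbitrary higher-order hereditary Harrop programs, extending the greatest complete Herbrand models of Horn programs. We prove soundness relative to these models for all goals, with no guardedness condition on terms, and with cut and nested coinduction added to the calculus. We also show that adding a coinductively proven lemma to a program never changes its model.

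The converse holds for programs whose hypothetical clauses are built from rigid atoms by $\land$, $\supset$ and $\forall$, once countably many simultaneous coinductive hypotheses are allowed. A lemma is then provable exactly when adding it leaves the model unchanged over every universe of terms. If, moreover, the program and the lemma have no quantifiers, finitely many hypotheses suffice.
\end{abstract}

\section{Introduction}\label{sec:intro}

A set of Horn clauses can be read coinductively. It then defines the largest set of finite and infinite atoms in which every atom is the head of a clause instance whose body again lies in the set. This is the \emph{greatest complete Herbrand model}~\cite{Llo87}. With $[\_|\_]$ as the stream constructor, the following clauses define Fibonacci streams in this way:

\smallskip\noindent
(1) $\forall x\ (\add\ 0\ x\ x)$\\
(2) $\forall x\,y\,z\ (\add\ x\ y\ z\supset \add\ (s\,x)\ y\ (s\,z))$\\
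(3) $\forall x\,y\,z\,t\ (\add\ x\ y\ z\land \fibs\ y\ z\ t\supset \fibs\ x\ y\ [x|t])$
\smallskip

Komendantskaya and Li~\cite{KL19} gave such definitions a proof theory by adding a coinduction rule to the uniform proofs of Miller et al.~\cite{MNPS91,MN12}. Their strongest calculus, \emph{co-hohh}, uses higher-order hereditary Harrop formulae, so goals may contain $\supset$ and $\forall$. Infinite data are denoted by fixed-point terms. Their main theorem concerns a first-order Horn program $P$ and an \emph{$H$-formula} $\forall\bar x\,(A_1\land\dots\land A_n\supset A)$. If the formula has a coinductive proof from $P$ in which all atoms are guarded, then it holds in the greatest complete Herbrand model of $P$.

Basold, Komendantskaya and Li~\cite{BKL19} enlarged the class of guarded terms and translated the calculus into a logic with the later modality. Komendantskaya, Rozplokhas and Basold~\cite{KRB20} studied a related calculus with cut, and showed that cut cannot be eliminated from it. The models in all these papers are those of first-order Horn programs. Soundness for \emph{co-hohh} programs is left open in~\cite[\S5]{KL19}, for lack of a suitable model. Two questions arise. \emph{What is the coinductive model of a hereditary Harrop program? Exactly what property of that model does a coinductive proof establish?}

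One might first try to keep a set of atoms as the model and to read implication classically. This fails already for the program with the single clause

\smallskip\noindent
(4) $q\supset r$
\smallskip

\noindent Its greatest model is empty, so $(r\supset q)\supset r$ is classically false there. Yet this formula has a coinductive uniform proof (Example~\ref{ex:false}).

One might next take the Kripke-style operator of Miller~\cite{Mil89}, where a goal $D\supset G$ adds $D$ to the program, and pass to its greatest fixed point. Then modus ponens fails: the empty program makes $(q\supset q)\supset q$ and $q\supset q$ true, and $q$ false.

We read \emph{program clauses coinductively and hypothetical clauses inductively}. As a by-product, a program can contain local inductive definitions. Let $Q$ be the conjunction of (5) and (6), and take (7) as the only program clause:

\smallskip\noindent
(5) $\forall t\ (\often\ t\supset \ev\ [1|t])$\\
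(6) $\forall t\ (\ev\ t\supset \ev\ [0|t])$\\
(7) $\forall t\ ((Q\supset \ev\ t)\supset \often\ t)$
\smallskip

\noindent Then $\often$ holds of exactly the bit streams with infinitely many $1$s. No first-order Horn program over a finite signature defines this set coinductively.

With this model we improve on the earlier results as follows.
\begin{itemize}
\item \emph{Soundness} (Theorem~\ref{thm:sound}) holds for every \emph{co-hohh} program and goal, with arbitrary fixed-point terms at all types. Coinduction may be nested and simultaneous. Cuts are allowed on all formulae that may serve as coinductive hypotheses. The main theorem of~\cite{KL19} follows without its guardedness assumption (Corollary~\ref{cor:horn}).
\item \emph{Conservative extension} (Theorem~\ref{thm:cons}) holds without side conditions: a coinductively proven lemma may become a clause of any program. The corresponding theorem of~\cite{KL19} admits finitely many ground instances of an $H$-formula whose bodies are already true.
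\item \emph{Completeness} (Theorem~\ref{thm:compl}) gives converses to both results for \emph{pure} programs and goals, those whose hypothetical clauses are built from rigid atoms by $\land$, $\supset$ and $\forall$. All Horn programs are pure, and so is (7). Here models over all universes of terms are considered, and the coinduction rule may take countably many hypotheses. Finitely many suffice in the absence of quantifiers, but not in general.
\end{itemize}

Section~\ref{sec:prelim} fixes the syntax, and Section~\ref{sec:cup} presents the calculus with examples. Section~\ref{sec:sound} defines the models and states the theorems. Section~\ref{sec:concl} discusses related work and the limits of the results. Appendix~\ref{sec:proofs} contains the full proofs.

\section{Preliminaries, Fixed-point Terms}\label{sec:prelim}

We use simple types over the base types $\iota$ and $o$. A \emph{signature} is a set of typed non-logical constants, and we fix a countable signature $\Sigma$. The logical constants are $\top,\land,\lor,\supset$ and, for each type $\tau$, the quantifiers $\forall_\tau,\exists_\tau:(\tau\to o)\to o$. We read $\forall_\tau N$ as $\forall x\,(N\,x)$, and likewise for $\exists_\tau$. Each type has a countably infinite supply of variables. Terms are the well-typed expressions
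\[N::=x\mid c\mid N\,N\mid\lambda x.N\mid\fix\lambda x.N,\]
where $\fix\lambda x.N$ has type $\tau$ if $x$ and $N$ do. No guardedness condition is imposed. In particular, every type contains the closed term $\fix\lambda x.x$.

\emph{Conversion} $\fb$ is generated by $\beta$-reduction and the unfolding of $\fix\lambda x.N$ to $N[x:=\fix\lambda x.N]$. We use the standard facts that the combined reduction is confluent and stable under substitution, and that $\beta$-reduction alone yields unique normal forms (cf.~\cite{BKL19,KL19}). Terms are kept $\beta$-normal, so every substitution is followed by $\beta$-normalisation.

A term is \emph{positive} if it does not contain $\supset$. As in \emph{co-hohh}, only positive terms are substituted for quantified variables. An \emph{atom} is a positive term $h\,N_1\ldots N_k$ of type $o$, where $h$ is a variable or a non-logical constant. In the second case the atom is \emph{rigid}. By confluence, convertible atoms have the same head symbol $h$.

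\begin{definition}[Formulae and programs]
Let $A$ range over rigid atoms and $E$ over positive terms of type $o$. \emph{Clauses}, \emph{goals} and \emph{core formulae} are given by
\begin{align*}
D&::=A\mid G\supset D\mid D\land D\mid\forall x\,D\\
G&::=E\mid G\land G\mid G\lor G\mid\exists x\,G\mid\forall x\,G\mid D\supset G\\
M&::=A\mid M\land M\mid M\supset M\mid\forall x\,M.
\end{align*}
A \emph{program} is a finite set of closed clauses. In a goal $D\supset G$, the clause $D$ is \emph{hypothetical}. A clause, goal or program is \emph{pure} if all its hypothetical clauses are core formulae.
\end{definition}

Quantifiers may have any type, including predicate types. All these classes are closed under substitution. Every core formula is both a pure clause and a pure goal. Instantiating a predicate variable may produce a goal headed by $\mathit{fix}$. As in~\cite{KL19}, no logical rule applies to such a goal, and it will be false in our models.

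The \emph{instances} of a clause are pairs $(\bar G,A)$, consisting of a finite list of goals (the \emph{body}) and a rigid atom (the \emph{head}):
\begin{align*}
\inst(A)&=\{(\epsilon,A)\}, &
\inst(G\supset D)&=\{(G\bar G,A)\mid(\bar G,A)\in\inst(D)\},\\
\inst(D\land D')&=\inst(D)\cup\inst(D'), &
\inst(\forall x\,D)&=\textstyle\bigcup_N\inst(D[x:=N]).
\end{align*}
The \emph{size} of a core formula is the number of its connectives and quantifiers outside atoms. Its atoms are rigid, so substitution preserves size. Hence the body of an instance of a core formula $M$ consists of core formulae smaller than $M$.

We next assign a tree to every closed term of type $\iota$, productive or not. Suppose that $\Sigma$ is \emph{first-order}, that is, all arguments of its constants have type $\iota$. Let $\mathcal H^\Sigma$ be the set of finite and infinite closed tree-terms over $\Sigma$. As usual we assume it is non-empty, and we fix $t_0\in\mathcal H^\Sigma$. Add a constant $\underline t:\iota$ for each $t\in\mathcal H^\Sigma$. For closed $N:\iota$ over the enlarged signature, define corecursively
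\[N^T=\begin{cases}
f(N_1^T,\ldots,N_k^T)&\text{if }N\fb f\,N_1\ldots N_k\text{ with }f\in\Sigma,\\
t&\text{if }N\fb\underline t,\\
t_0&\text{otherwise.}
\end{cases}\]

\begin{lemma}[Tree lemma]\label{lem:tree}
The tree $N^T$ is well defined and depends only on the conversion class of $N$.
\end{lemma}
\begin{proof}
A term with a constant at its head reduces only inside its arguments. By confluence, the conversion class of $N$ therefore determines which case applies, the constant concerned, and the conversion classes of the $N_i$. By induction on depth, it determines every label of $N^T$.\qed
\end{proof}

For closed atoms put $(p\,N_1\ldots N_k)^T=p(N_1^T,\ldots,N_k^T)$. For the guarded atoms of~\cite{KL19} the third case never arises, and $A^T$ is the tree obtained there by fair unfolding.

\section{Coinductive Uniform Proofs with Cut}\label{sec:cup}

A \emph{sequent} has the form $P;\Gamma\seq S$. Here $P$ is a program, $\Gamma$ is a set of clauses, and $S$ is either a goal or a guarded core formula $\gd M$. A sequent has finitely many free variables, which serve as eigenvariables. The program never changes within a proof, and we often omit it. A \emph{proof} is a well-founded tree built from the rules of Figure~\ref{fig:rules}. It is \emph{plain} if it uses neither \textsc{cut} nor \textsc{co-fix}. Plain proofs are finite.

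\begin{figure}[t]
\footnotesize
\begin{gather*}
\frac{}{\Gamma\seq\top}\qquad
\frac{\Gamma\seq G_i}{\Gamma\seq G_1\lor G_2}\qquad
\frac{\Gamma\seq G[x:=N]}{\Gamma\seq\exists x\,G}\\[6pt]
\frac{\Gamma\seq G_1\quad\Gamma\seq G_2}{\Gamma\seq G_1\land G_2}\qquad
\frac{\Gamma\seq G[x:=y]}{\Gamma\seq\forall x\,G}\qquad
\frac{\Gamma,D\seq G}{\Gamma\seq D\supset G}\\[6pt]
\frac{\Gamma\seq\gd{M_1}\quad\Gamma\seq\gd{M_2}}{\Gamma\seq\gd{M_1\land M_2}}\qquad
\frac{\Gamma\seq\gd{M[x:=y]}}{\Gamma\seq\gd{\forall x\,M}}\qquad
\frac{\Gamma,M_1\seq\gd{M_2}}{\Gamma\seq\gd{M_1\supset M_2}}\\[6pt]
\frac{\Gamma\seq G_1\ \cdots\ \Gamma\seq G_n}{\Gamma\seq A}\ \textsc{bc}\qquad
\frac{\Gamma\seq G_1\ \cdots\ \Gamma\seq G_n}{\Gamma\seq\gd A}\ \textsc{bc}\gd{}\\[6pt]
\frac{\Gamma\seq M\quad\Gamma,M\seq S}{\Gamma\seq S}\ \textsc{cut}\qquad
\frac{(\Gamma,\Delta\seq\gd M)_{M\in\Delta}\quad\Gamma,\Delta\seq S}{\Gamma\seq S}\ \textsc{co-fix}
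\end{gather*}
\caption{\textbf{Proof rules.} The first three rows are the \emph{right rules}. \emph{Restrictions:} $N$ is positive, and $y$ is not free in the conclusion. The backchaining rules require $(G_1\ldots G_n,A')\in\inst(D)$ and $A'\fb A$, where $D\in P\cup\Gamma$ for \textsc{bc} and $D\in P$ for \textsc{bc}$\gd{}$. In \textsc{co-fix}, $\Delta$ is a possibly infinite set of core formulae.}\label{fig:rules}
\end{figure}

\begin{definition}[Coinductive provability]
Let $M$ be a closed core formula. We write $P\co M$ if $P;M\seq\gd M$ has a plain proof. We write $P\co_\omega M$ if $M$ belongs to a countable set $\Delta$ of closed core formulae such that $P;\Delta\seq\gd{M'}$ has a plain proof for each $M'\in\Delta$.
\end{definition}

The relation $\co$ is coinductive provability in \emph{co-hohh}~\cite{KL19}, up to presentation. We keep the original program apart from later assumptions, and we merge \textsc{decide}, the left rules and \textsc{initial} into one backchaining step. Free variables of witnesses that are not eigenvariables can be replaced by $\fix\lambda x.x$.

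Clearly $P\co M$ implies $P\co_\omega M$. The latter gives a proof of $P;\emptyset\seq\gd M$ by one application of \textsc{co-fix}. If $\Delta$ is finite, then $P\co\bigwedge\Delta$, since a conjunction has the instances of its conjuncts. Thus the only new feature of $\co_\omega$ is that $\Delta$ may be infinite.

\begin{lemma}[Decomposition]\label{lem:dec}
Let $M$ be a core formula and $\Gamma$ a context.
\begin{enumerate}
\item[(a)] The right rules reduce $\Gamma\seq M$ to finitely many sequents $\Gamma,\bar M\seq A$ with $(\bar M,A)\in\inst(M)$. They reduce $\Gamma\seq\gd M$ to the corresponding sequents $\Gamma,\bar M\seq\gd A$.
\item[(b)] If $M\in\Gamma$, then $\Gamma\seq M$ has a plain proof.
\end{enumerate}
\end{lemma}
\begin{proof}
Both parts go by induction on size. For (a), instantiate each quantifier by a fresh variable. For (b), apply (a) and backchain on $M$. The remaining goals are the members of $\bar M$, which are in the context and are smaller than $M$.\qed
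\end{proof}

The following examples use only $\co$, that is, the original calculus.

\begin{example}[Fibonacci stream]\label{ex:fib}
Let $P$ consist of (1)--(3). In~\cite[\S5]{KL19} this program illustrates a failure of the method, caused by the lack of induction. For the query $\exists t\,(\fibs\ 0\ (s\,0)\ t)$, a nested implication can take the place of induction. Represent numbers in the usual way by iterates of $s$, of type $\iota\to\iota$, and put
\begin{align*}
F&=\fix\lambda k.\,\lambda f\,g.\,[f\,0\mid k\ g\ (\lambda x.f\,(g\,x))],\\
\Num(f)&=\forall x\,y\,z\ (\add\ x\ y\ z\supset\add\ (f\,x)\ y\ (f\,z)),\\
M&=\forall f\,g\ \big(\Num(f)\supset\Num(g)\supset\fibs\ (f\,0)\ (g\,0)\ (F\,f\,g)\big).
\end{align*}
Then $P\co M$. Indeed, let $h=\lambda x.f\,(g\,x)$. The guarded step on clause (3) leaves two goals:
\[\add\ (f\,0)\ (g\,0)\ (f\,(g\,0))\qquad\text{and}\qquad\fibs\ (g\,0)\ (h\,0)\ (F\,g\,h).\]
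The first follows from $\Num(f)$ and (1). The second follows from the coinductive hypothesis, since $\Num(g)$ is assumed and $\Num(h)$ follows from $\Num(f)$ and $\Num(g)$. Finally, $\Num(\lambda x.x)$ is immediate and $\Num(s)$ follows from (2). So $M$ answers the query with $t=F\,(\lambda x.x)\,s$. The term $F$ has a type of order two, and is therefore not guarded in the sense of~\cite{KL19} or~\cite{BKL19}.
\end{example}

\begin{example}[A hereditary Harrop program]\label{ex:often}
Let $P$ consist of (7), and put
\[Z=\fix\lambda k.\,\lambda f.\,f\,[1\mid k\,(\lambda x.[0|f\,x])],\qquad
R(f)=Q\supset\forall t\,(\ev\ t\supset\ev\ (f\,t)).\]
Then $P\co\forall f\,(R(f)\supset\often\ (Z\,f))$. After the guarded step on (7), we assume $Q$ and must prove $\ev\ (Z\,f)$. Let $f'=\lambda x.[0|f\,x]$, so that $Z\,f\fb f\,[1|Z\,f']$. Backchaining on $R(f)$, then on (5), then on the coinductive hypothesis leaves $Q$ and $R(f')$. The first is covered by Lemma~\ref{lem:dec}(b). The second follows from (6) and $R(f)$. As $R(\lambda x.x)$ is immediate, we obtain $\often$ for the irregular stream $Z\,(\lambda x.x)=1\,01\,001\,0001\ldots$
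\end{example}

\begin{example}[A classically false lemma]\label{ex:false}
Let $P$ consist of (4), and let $M=(r\supset q)\supset r$. To prove $M\seq\gd M$, assume $r\supset q$. The guarded step on (4) leaves the goal $q$. The assumption reduces $q$ to $r$, and the coinductive hypothesis reduces $r$ to $r\supset q$. Lemma~\ref{lem:dec}(b) closes the proof. Hence $P\co M$.
\end{example}

\section{Soundness and Completeness of Coinductive Uniform Proofs}\label{sec:sound}

We first specify the terms over which quantifiers range, and when two atoms count as equal.

\begin{definition}[Universes]
A \emph{universe} consists of a signature $\Sigma'\supseteq\Sigma$, of any cardinality, and an equivalence $\approx$ containing $\fb$ on the closed rigid atoms over $\Sigma'$. Closed terms over $\Sigma'$ are called \emph{ground}. The \emph{base} $\B$ is the set of $\approx$-classes.
\end{definition}

Two universes are of particular interest.
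\begin{itemize}
\item The \emph{tree universe}, for first-order $\Sigma$, adds the constants $\underline t$ and identifies atoms with the same tree. It is a universe by Lemma~\ref{lem:tree}. Its base is the complete Herbrand base.
\item The \emph{generic universe} adds one new constant for each variable, and takes $\approx$ to be $\fb$. We identify its ground terms with the possibly open terms over $\Sigma$.
\end{itemize}

Fix a universe. For a ground clause $D$, define $\gr D$ in the same way as $\inst(D)$, but with $N$ ranging over ground positive terms, and with each head replaced by its class. For a set or list $\Gamma$ of ground clauses, let $\gr\Gamma=\bigcup_{D\in\Gamma}\gr D$.

A \emph{world} is any set of pairs $(\bar G,a)$, where $\bar G$ is a finite list of ground goals and $a\in\B$. It records the hypotheses in force. Let $\W$ be the set of worlds. An \emph{interpretation} is a set $I\subseteq\W\times\B$.

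\begin{definition}[Satisfaction]\label{def:sat}
Given $I$, let $\models_I$ be the least relation between worlds and ground goals that is closed under the following rules. Here $a$ is the class of $A$, and a list is satisfied when all its members are.
\begin{description}
\item[\normalfont(int)] $w\models_I A$ if $(w,a)\in I$.
\item[\normalfont(hyp)] $w\models_I A$ if $(\bar G,a)\in w$ and $w\models_I\bar G$.
\item[\normalfont(imp)] $w\models_I D\supset G$ if $w\cup\gr D\models_I G$.
\item[\normalfont(con)] $w\models_I\top$. A world satisfies $G_1\land G_2$ if it satisfies both conjuncts, and $G_1\lor G_2$ if it satisfies one disjunct.
\item[\normalfont(qua)] A world satisfies $\forall x\,G$ if it satisfies $G[x:=N]$ for all ground positive $N$, and $\exists x\,G$ if it does so for some such $N$.
\end{description}
\end{definition}

Satisfaction of an atom depends only on its class, so we also write $w\models_I a$. As $\models_I$ is the least such relation, the last three conditions are equivalences. The relation grows with $I$. Hence the \emph{immediate consequence operator}
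\[\T_P(I)=\{(w,a)\mid w\models_I\bar G\text{ for some }(\bar G,a)\in\gr P\}\]
is monotone. By the Knaster--Tarski theorem it has a greatest fixed point $\nu_P$, which contains every $J$ with $J\subseteq\T_P(J)$.

\begin{definition}[Coinductive model]
The \emph{coinductive model} of $P$ is the relation $\models_{\nu_P}$, written $\models_P$. A ground goal $G$ is \emph{true} in it if $\emptyset\models_P G$.
\end{definition}

We shall reason about $\nu_P$ through its approximants $I_\alpha=\bigcap_{\beta<\alpha}\T_P(I_\beta)$, where $I_0=\W\times\B$. They decrease, satisfy $I_{\alpha+1}=\T_P(I_\alpha)$, and equal $\nu_P$ for all large ordinals $\alpha$. Write $\models_\alpha$ for $\models_{I_\alpha}$. For a ground core formula $M$, we give the guard the following meaning:
\[w\models_\alpha\gd M\quad\text{iff}\quad(w\cup\gr{\bar M},a)\in\T_P(I_\alpha)\ \text{ for all }(\bar M,a)\in\gr M.\]

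\begin{lemma}[Basic properties]\label{lem:basic}
Let $M$ be a ground core formula and $I$ any interpretation.
\begin{enumerate}
\item[(a)] Let $w\subseteq v$ and $\beta\le\alpha$. Then $(w,a)\in I_\alpha$ implies $(v,a)\in I_\beta$, and $w\models_\alpha G$ implies $v\models_\beta G$.
\item[(b)] $w\models_I M$ if and only if $w\cup\gr{\bar M}\models_I a$ for all $(\bar M,a)\in\gr M$.
\item[(c)] If $\gr M\subseteq w$, then $w\models_I M$.
\item[(d)] If $w\models_\beta\gd M$ for all $\beta<\alpha$, then $w\models_\alpha M$.
\end{enumerate}
\end{lemma}

The key fact is that true hypotheses can be discharged without moving to an earlier approximant.

\begin{lemma}[Semantic cut]\label{lem:cut}
Let $\Delta$ be any set of ground core formulae such that $w\models_\alpha M$ for all $M\in\Delta$. Let $S$ be a ground goal or a guarded ground core formula. If $w\cup\gr\Delta\models_\alpha S$, then $w\models_\alpha S$.
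\end{lemma}

Both lemmas are proved in Appendix~\ref{app:lemmas}. Taking $\alpha$ large, we see that implication from a core formula has its usual Kripke meaning:
\[w\models_P M\supset G\quad\text{iff}\quad\text{for all }v\supseteq w,\ \ v\models_P M\text{ implies }v\models_P G.\]
From left to right, use Lemmas~\ref{lem:basic}(a) and~\ref{lem:cut}. From right to left, take $v=w\cup\gr M$ and use Lemma~\ref{lem:basic}(c). In particular, modus ponens holds. Example~\ref{ex:false} is no longer a difficulty: its antecedent $r\supset q$ is not true, since the world $\gr r$ does not satisfy $q$.

\begin{theorem}[Soundness]\label{thm:sound}
Let $P$ be any program, and fix any universe. Suppose that $P;\Gamma\seq S$ has a proof. Then $w\models_\alpha S\theta$ for every ordinal $\alpha$, every substitution $\theta$ of ground positive terms for all variables, and every world $w\supseteq\gr{\Gamma\theta}$.

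In particular, a closed goal $G$ is true in the coinductive model of $P$ if $P;\emptyset\seq G$ has a proof. So is every $M$ with $P\co M$ or $P\co_\omega M$.
\end{theorem}
\begin{proof}[Sketch]
The argument is an induction on the given proof. In the case of \textsc{co-fix}, an inner induction on $\alpha$ establishes the coinductive hypotheses, and Lemma~\ref{lem:cut} discharges them. See Appendix~\ref{app:sound} for the full proof.
\end{proof}

We now compare the model with the two-valued ones. Call a program \emph{positive} if the bodies of all its clause instances are positive. First-order and higher-order Horn programs are positive. For $X\subseteq\B$, let $X\models E$ be the least relation on ground positive goals that contains the atoms with class in $X$ and is closed under (con) and (qua). For positive $P$ put
\[\T^0_P(X)=\{a\mid X\models\bar E\text{ for some }(\bar E,a)\in\gr P\},\qquad\Mod_P=\mathit{gfp}(\T^0_P).\]
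Suppose that $P$ is a first-order Horn program and that we work in the tree universe. The map $N\mapsto N^T$ is onto $\mathcal H^\Sigma$ and commutes with the function symbols. So $\T^0_P$ is the operator used in~\cite{KL19}, and $\Mod_P$ is the greatest complete Herbrand model.

\begin{proposition}[Two-valued models]\label{prop:two}
Fix any universe.
\begin{enumerate}
\item[(a)] If $P$ is positive and $E$ is a ground positive goal, then $\emptyset\models_P E$ if and only if $\Mod_P\models E$.
\item[(b)] Let $C$ and $Q$ be non-empty finite sets of closed $H$-formulae, and read $Q$ also as a conjunction. Let $P$ consist of a clause $\forall\bar x\,((Q\supset E)\supset A)$ for each $\forall\bar x\,(E\supset A)$ in $C$, with $E=\top$ for facts. Let $L(X)$ be the least superset of $X$ closed under $\T^0_Q$. Then $\{a\mid\emptyset\models_P a\}=\mathit{gfp}(\T^0_C\circ L)$.
\end{enumerate}
\end{proposition}

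The proof is in Appendix~\ref{app:two}. By part (b), Theorem~\ref{thm:sound} covers coinductive definitions with an inductive definition nested inside them.

Clause (7) is the case $C=\{\forall t\,(\ev\ t\supset\often\ t)\}$. In the tree universe, let $X$ be a set of $\often$-atoms. Then $\ev\ t\in L(X)$ exactly when $t=0^k1t'$ for some $k$ and some $t'$ with $\often\ t'\in X$. So $\often$ defines the bit streams with infinitely many $1$s. This set is not closed in the tree metric, as $0^n1^\omega$ tends to $0^\omega$. The greatest complete Herbrand model of a first-order Horn program over a finite signature is always closed~\cite[Ch.~6]{Llo87}.

\begin{corollary}[Two-valued soundness]\label{cor:horn}
Let $P$ be positive, and fix any universe. Let $G=\forall\bar x\,(A_1\land\dots\land A_n\supset E)$ be closed, where $n\ge0$, the $A_i$ are rigid atoms and $E$ is positive. Suppose that $P;\emptyset\seq G$ has a proof, or that $G$ is core and $P\co_\omega G$. Then, for every ground substitution $\theta$, if $\Mod_P\models A_i\theta$ for all $i$, then $\Mod_P\models E\theta$.
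\end{corollary}
\begin{proof}
By Theorem~\ref{thm:sound}, $(A_1\land\dots\land A_n\supset E)\theta$ is true. Its antecedent is true by Proposition~\ref{prop:two}(a). So $E\theta$ is true by Lemma~\ref{lem:cut}, and Proposition~\ref{prop:two}(a) applies again.\qed
\end{proof}

To recover~\cite[Theorem~1]{KL19}, take a first-order Horn program, the tree universe, an atom $E$ and $\theta=[x_1:=\underline{t_1}]\cdots[x_m:=\underline{t_m}]$. Nothing has been assumed about the terms in the proof. Example~\ref{ex:false} shows that the corollary fails if the antecedent may contain a classically interpreted implication.

We turn to the use of lemmas as program clauses. Truth alone does not justify this: $q\supset q$ is true for the empty program, but adding it as a clause makes $q$ true (cf.~\cite{FKH16}). A guarded proof does justify it.

\begin{theorem}[Conservative model extension]\label{thm:cons}
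Let $P$ be any program and $M$ a closed core formula. Suppose that $P;\emptyset\seq\gd M$ has a proof, as is the case when $P\co M$ or $P\co_\omega M$. Then $P$ and $P\cup\{M\}$ have the same coinductive model in every universe. If moreover $P$ is positive and $M$ is an $H$-formula, then $\Mod_{P\cup\{M\}}=\Mod_P$.
\end{theorem}
\begin{proof}[Sketch]
Theorem~\ref{thm:sound} and Lemma~\ref{lem:cut} show that the two programs have the same approximants. See Appendix~\ref{app:cons} for the full proof.
\end{proof}

For pure programs, both theorems have converses. Recall that equality of coinductive models means agreement at all worlds.

\begin{theorem}[Completeness]\label{thm:compl}
Let $P$ be a pure program.
\begin{enumerate}
\item[(i)] For a closed core formula $M$, the following are equivalent:
\begin{enumerate}
\item[(a)] $P\co_\omega M$;
\item[(b)] $P;\emptyset\seq\gd M$ has a proof;
\item[(c)] $P$ and $P\cup\{M\}$ have the same coinductive model in every universe;
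\item[(d)] they have the same coinductive model in the generic universe.
\end{enumerate}
\item[(ii)] For a closed pure goal $G$, the following are equivalent: $P;\emptyset\seq G$ has a proof; $G$ is true in the coinductive model of $P$ in every universe; $G$ is true in that model in the generic universe. The proof can be chosen without \textsc{cut} and with a single, possibly infinite, \textsc{co-fix} at its root.
\item[(iii)] If $P$ and $M$ (respectively $G$) contain no quantifiers, the set of coinductive hypotheses can be chosen finite. In particular, the conditions in (i) then give $P\co M\land M'$ for some closed core formula $M'$.
\end{enumerate}
\end{theorem}
\begin{proof}[Sketch]
Given an instance of $M$ with head $a$, we assume its body, but delete every hypothesis that could conclude $a$. The program $P\cup\{M\}$ still makes $a$ hold at this world. Under (d), so does $P$, and it must use a program clause to do so. We then express the relevant part of $\nu_P$ as a countable set of core formulae, each of which has a plain guarded proof from that set. See Appendix~\ref{app:compl} for the full proof.
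\end{proof}

\section{Conclusions, Discussion, Future and Related Work}\label{sec:concl}

Coinductive uniform proofs are sound for the whole language in which they were formulated. For pure programs and countable coinduction, Theorem~\ref{thm:compl} also identifies the role of the guard. A proof of $M$ says that $M$ is true in every universe. A proof of $\gd M$ says that $M$ can join the program without affecting any of these models.

Several ingredients come from earlier work. Indexing an immediate consequence operator by sets of assumptions is due to Miller~\cite{Mil89}, who takes its least fixed point. The connection between cut and Kripke semantics for core formulae is described in~\cite{MN12}. Models for ordinary provability in higher-order hereditary Harrop logic are studied in~\cite{ADL24}.

Chen's productive B\"ohm trees~\cite{Che23} make the same distinction as our model, at the level of terms: every infinite path must pass through infinitely many constants. Their closure under hereditary substitution is proved by induction on type, observation depth and term. It is the closest relative of Lemma~\ref{lem:cut}. Our setting also involves ordinal approximants, disjunctive and existential goals, and quantification over predicates.

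Soundness by induction on approximants appears in Farka, Komendantskaya and Hammond~\cite{FKH16}. They also study when proven Horn lemmas may safely be added to a program, for first-order programs over finite terms without existential variables. Approximants likewise underlie the later modality of~\cite{BKL19}, which gives an indexed reading to nested implications over Horn programs with guarded terms. Comparing programs under all additional assumptions, and testing a clause by freezing its variables, goes back to Sagiv's uniform equivalence of Datalog programs~\cite{Sag88}. Theorem~\ref{thm:compl}(i) can be seen as a coinductive counterpart.

Our completeness theorem has three limits. Firstly, infinite sets of hypotheses cannot be avoided in general. Encode a deterministic counter machine by clauses $\mathit{run}\ c'\supset\mathit{run}\ c$, one for each transition scheme from $c$ to $c'$. In the generic universe, $\mathit{run}\ c_0$ is true exactly when the machine does not halt from $c_0$, whereas finite proofs can be enumerated (cf.~\cite{AD15}). The hypotheses need not be subformulae of the goal either, in agreement with~\cite{KRB20}.

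Secondly, completeness does not hold for the tree universe alone. Over the function symbols $0$ and $s$, the facts $p\ 0$ and $\forall x\,p\ (s\,x)$ make $\forall x\,p\ x$ true there, but not in the generic universe.

Thirdly, we use purity to turn a context into the antecedent of a core formula. We leave open whether completeness survives without it. Theorems~\ref{thm:sound} and~\ref{thm:cons} do not need purity.

\begin{thebibliography}{99}
\footnotesize
\bibitem{ADL24} G.~Amato, M.~DeMarco, J.~Lipton. Uniform algebras: models and constructive completeness for full, simply typed $\lambda$Prolog. arXiv:2405.15822, 2024.
\bibitem{AD15} D.~Ancona, A.~Dovier. A theoretical perspective of coinductive logic programming. \emph{Fundamenta Informaticae} 140, 2015.
\bibitem{BKL19} H.~Basold, E.~Komendantskaya, Y.~Li. Coinduction in uniform: foundations for corecursive proof search with Horn clauses. In \emph{ESOP 2019}, pp.~783--813. arXiv:1811.07644.
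\bibitem{Che23} Z.~Chen. A logical framework with infinitary terms. arXiv:2312.05919, 2023.
\bibitem{FKH16} F.~Farka, E.~Komendantskaya, K.~Hammond. Coinductive soundness of corecursive type class resolution. In \emph{LOPSTR 2016}. arXiv:1608.05233.
\bibitem{KL19} E.~Komendantskaya, Y.~Li. Coinductive uniform proofs. arXiv:1903.07371, 2019.
\bibitem{KRB20} E.~Komendantskaya, D.~Rozplokhas, H.~Basold. The new normal: we cannot eliminate cuts in coinductive calculi, but we can explore them. \emph{Theory and Practice of Logic Programming} 20, 2020. arXiv:2008.03714.
\bibitem{Llo87} J.~W.~Lloyd. \emph{Foundations of Logic Programming}, 2nd edition. Springer, 1987.
\bibitem{Mil89} D.~Miller. A logical analysis of modules in logic programming. \emph{Journal of Logic Programming} 6, 1989.
\bibitem{MN12} D.~Miller, G.~Nadathur. \emph{Programming with Higher-Order Logic}. Cambridge University Press, 2012.
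\bibitem{MNPS91} D.~Miller, G.~Nadathur, F.~Pfenning, A.~Scedrov. Uniform proofs as a foundation for logic programming. \emph{Annals of Pure and Applied Logic} 51, 1991.
\bibitem{Sag88} Y.~Sagiv. Optimizing Datalog programs. In \emph{Foundations of Deductive Databases and Logic Programming}. Morgan Kaufmann, 1988.
\end{thebibliography}

\appendix
\section{Full Proofs of the Results of Section~\ref{sec:sound}}\label{sec:proofs}

By \emph{rule induction} we mean induction on the rules of Definition~\ref{def:sat}. It replaces induction on the size of a goal, which can grow when a predicate variable is instantiated. Induction on size is used only for core formulae.

\subsection{Lemmas~\ref{lem:basic} (Basic Properties) and~\ref{lem:cut} (Semantic Cut)}\label{app:lemmas}

\begin{proof}[of Lemma~\ref{lem:basic}]
(a) Call $I$ \emph{persistent} if $(w,a)\in I$ and $w\subseteq v$ imply $(v,a)\in I$. For persistent $I$, rule induction shows that $w\models_I G$ implies $v\models_I G$ for all $v\supseteq w$. Hence $\T_P(I)$ is persistent. Intersections of persistent interpretations are persistent, so every $I_\alpha$ is. Finally, $I_\alpha\subseteq I_\beta$ for $\beta\le\alpha$, and $\models_I$ grows with $I$.

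(b) We use induction on the size of $M$. For an atom the claim is trivial. The set $\gr{M_1\land M_2}$ is the union of $\gr{M_1}$ and $\gr{M_2}$, and $\gr{\forall x\,M_1}$ is the union of the sets $\gr{M_1[x:=N]}$. These two cases therefore follow from (con) and (qua). Finally, $w\models_I M_1\supset M_2$ is equivalent to $w\cup\gr{M_1}\models_I M_2$. By the induction hypothesis, this says that $w\cup\gr{M_1}\cup\gr{\bar M}\models_I a$ for all $(\bar M,a)\in\gr{M_2}$. That is the required condition.

(c) Again we use induction on size. Let $(\bar M,a)\in\gr M\subseteq w$. The members of $\bar M$ are smaller than $M$, so $w\cup\gr{\bar M}\models_I\bar M$. Then (hyp) gives $w\cup\gr{\bar M}\models_I a$. Now apply (b).

(d) For every $(\bar M,a)\in\gr M$, the pair $(w\cup\gr{\bar M},a)$ lies in $\bigcap_{\beta<\alpha}\T_P(I_\beta)=I_\alpha$. Apply (int) and (b).\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:cut}]
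Call a pair $(\bar G,a)$ \emph{redundant at $(w,\alpha)$} if $v\models_\beta\bar G$ implies $v\models_\beta a$ for all $v\supseteq w$ and all $\beta\le\alpha$.

\smallskip\noindent\textbf{Step 1.} \emph{Suppose that every member of a world $u$ is redundant at $(w,\alpha)$. Then, for all $\beta\le\alpha$, $v\supseteq w$ and ground $G$, if $v\cup u\models_\beta G$ then $v\models_\beta G$.}

We use induction on $\beta$. Inside it we use rule induction on $v\cup u\models_\beta G$, for all $v\supseteq w$ simultaneously.
\begin{itemize}
\item (int). Here $(v\cup u,a)\in I_\beta$. For each $\gamma<\beta$ there is $(\bar G,a)\in\gr P$ with $v\cup u\models_\gamma\bar G$. The outer hypothesis gives $v\models_\gamma\bar G$, so $(v,a)\in\T_P(I_\gamma)$. Thus $(v,a)\in I_\beta$, and $v\models_\beta a$.
\item (hyp). Here $(\bar G,a)\in v\cup u$, and the inner hypothesis gives $v\models_\beta\bar G$. If the pair is in $v$, apply (hyp). If it is in $u$, apply its redundancy.
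\item (imp). The premise is $(v\cup\gr D)\cup u\models_\beta G'$. Apply the inner hypothesis to $v\cup\gr D$, and then (imp).
\item (con) and (qua). Apply the inner hypothesis to the premises, and then the same rule.
\end{itemize}

\noindent\textbf{Step 2.} \emph{If $M$ is a ground core formula and $w\models_\alpha M$, then every member of $\gr M$ is redundant at $(w,\alpha)$.}

We use induction on the size of $M$, for all $w$ and $\alpha$ simultaneously. Let $(\bar M,a)\in\gr M$, $v\supseteq w$ and $\beta\le\alpha$, and suppose that $v\models_\beta\bar M$. The members of $\bar M$ are smaller than $M$, so every member of $\gr{\bar M}$ is redundant at $(v,\beta)$. Lemma~\ref{lem:basic}(a,b) gives $v\cup\gr{\bar M}\models_\beta a$. Step~1, applied at $(v,\beta)$, yields $v\models_\beta a$.

\smallskip\noindent\textbf{Step 3.} Under the assumptions of the lemma, every member of $\gr\Delta$ is redundant at $(w,\alpha)$ by Step~2. If $S$ is a goal, Step~1 finishes the proof.

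Let $S=\gd M$. Take $(\bar M,a)\in\gr M$ and put $v=w\cup\gr{\bar M}$. By assumption there is $(\bar G,a)\in\gr P$ with $v\cup\gr\Delta\models_\alpha\bar G$. Step~1 gives $v\models_\alpha\bar G$. Hence $(v,a)\in\T_P(I_\alpha)$, as required.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sound} (Soundness)}\label{app:sound}

\begin{proof}
We use induction on the proof of $\Gamma\seq S$, for all $\alpha$, $\theta$ and $w\supseteq\gr{\Gamma\theta}$ simultaneously.

\begin{enumerate}
\item \emph{Unguarded right rules.} The rules for $\top$, $\land$ and $\lor$ match (con). The rule for $\exists$ matches (qua), with witness $N\theta$. For $D\supset G$, apply the induction hypothesis at $w\cup\gr{D\theta}$ and use (imp). For $\forall x\,G$, take any ground positive $N$ and change $\theta$ so that it sends $y$ to $N$. This does not affect the conclusion, where $y$ is not free. The induction hypothesis gives the instance of $(\forall x\,G)\theta$ at $N$, so (qua) applies.

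\item \emph{Guarded right rules.} The definition of $\gr{\cdot}$ gives the following equivalences for ground formulae:
\begin{align*}
w\models_\alpha\gd{M_1\land M_2}&\iff w\models_\alpha\gd{M_1}\text{ and }w\models_\alpha\gd{M_2},\\
w\models_\alpha\gd{\forall x\,M}&\iff w\models_\alpha\gd{M[x:=N]}\text{ for all ground positive }N,\\
w\models_\alpha\gd{M_1\supset M_2}&\iff w\cup\gr{M_1}\models_\alpha\gd{M_2}.
\end{align*}
With these, the arguments of case~1 apply unchanged.

\item \emph{Backchaining.} Let the rule use $(\bar G,A')\in\inst(D)$ with $A'\fb A$, and let $a$ be the class of $A\theta$. Conversion is stable under substitution, so $A'\theta\approx A\theta$. Applying $\theta$ to the instantiating terms shows that $(\bar G\theta,a)\in\gr{D\theta}$. The induction hypothesis gives $w\models_\alpha\bar G\theta$.

If $D\in\Gamma$, then $(\bar G\theta,a)\in w$, and (hyp) gives $w\models_\alpha A\theta$. If $D\in P$, then $(w,a)\in\T_P(I_\alpha)$. This says that $w\models_\alpha\gd{A\theta}$, which settles \textsc{bc}$\gd{}$. Since $\T_P(I_\alpha)\subseteq I_\alpha$, it also gives $w\models_\alpha A\theta$, which settles \textsc{bc}.

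\item \textsc{cut}. The induction hypothesis gives $w\models_\alpha M\theta$ and $w\cup\gr{M\theta}\models_\alpha S\theta$. Apply Lemma~\ref{lem:cut}.

\item \textsc{co-fix}. Put $u=\gr{\Delta\theta}$. The induction hypothesis for the guarded premises gives
\[w\cup u\models_\beta\gd{M\theta}\qquad\text{for all ordinals $\beta$ and all }M\in\Delta.\tag{$*$}\]
We show by induction on $\gamma$ that $w\models_\gamma M\theta$ for all $M\in\Delta$. Suppose that this holds at every $\beta<\gamma$. At each such $\beta$, Lemma~\ref{lem:cut} removes $u$ from $(*)$, so $w\models_\beta\gd{M\theta}$ for all $M\in\Delta$. Lemma~\ref{lem:basic}(d) then gives $w\models_\gamma M\theta$.

The last premise of the rule gives $w\cup u\models_\alpha S\theta$. Taking $\gamma=\alpha$ and applying Lemma~\ref{lem:cut} once more, we obtain $w\models_\alpha S\theta$.
\end{enumerate}

For the final assertions, take $w=\emptyset$ and $\alpha$ with $I_\alpha=\nu_P$. This settles the claim about $G$. If $P\co_\omega M$, then $P;\emptyset\seq\gd M$ has a proof. So $\emptyset\models_\beta\gd M$ for all $\beta$, and $\emptyset\models_P M$ by Lemma~\ref{lem:basic}(d).\qed
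\end{proof}

\subsection{Proof of Proposition~\ref{prop:two} (Two-valued Models)}\label{app:two}

\begin{proof}
Write $I(w)=\{a\mid(w,a)\in I\}$.

(a) A derivation of $\emptyset\models_I E$, with $E$ positive, uses neither (imp) nor (hyp). So $\emptyset\models_I E$ if and only if $I(\emptyset)\models E$. It follows that $\T_P(I)(\emptyset)=\T^0_P(I(\emptyset))$. By induction on $\alpha$, the set $I_\alpha(\emptyset)$ is the $\alpha$-th approximant of $\mathit{gfp}(\T^0_P)$. Hence $\nu_P(\emptyset)=\Mod_P$, and the claim follows.

(b) Put $u=\gr Q$. The bodies in $u$ are conjunctions of atoms, so a derivation of $u\models_I a$ never leaves the world $u$. Rules (int) and (hyp) then say exactly that $\{a\mid u\models_I a\}=L(I(u))$. For $w\in\{\emptyset,u\}$, we have $w\models_I Q\supset E$ if and only if $u\models_I E$. Thus $\T_P(I)(w)=\T^0_C(L(I(u)))$ for both of these worlds. By induction on $\alpha$, both $I_\alpha(\emptyset)$ and $I_\alpha(u)$ equal the $\alpha$-th approximant of $\mathit{gfp}(\T^0_C\circ L)$. Finally, $\emptyset\models_P a$ holds exactly when $a\in\nu_P(\emptyset)$.\qed
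\end{proof}

\subsection{Proof of Theorem~\ref{thm:cons} (Conservative Model Extension)}\label{app:cons}

\begin{proof}
Let $I_\beta$ denote the approximants for $P$. We claim that $\T_{P\cup\{M\}}(I_\beta)=\T_P(I_\beta)$ for every $\beta$.

The relation $\models_I$ depends on $I$ alone, not on the program. So it suffices to take $(\bar M,a)\in\gr M$ and a world $w$ with $w\models_\beta\bar M$, and to show that $(w,a)\in\T_P(I_\beta)$. Theorem~\ref{thm:sound} gives $w\models_\beta\gd M$. In particular, $w\cup\gr{\bar M}\models_\beta\gd A$ for any atom $A$ in the class $a$. Lemma~\ref{lem:cut} gives $w\models_\beta\gd A$, that is, $(w,a)\in\T_P(I_\beta)$.

By induction on ordinals, $P$ and $P\cup\{M\}$ now have the same approximants. Hence $\nu_P=\nu_{P\cup\{M\}}$, and the coinductive models coincide. If $P$ is positive and $M$ is an $H$-formula, then $P\cup\{M\}$ is positive too. Proposition~\ref{prop:two}(a) then gives $\Mod_{P\cup\{M\}}=\Mod_P$.\qed
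\end{proof}

\subsection{Proof of Theorem~\ref{thm:compl} (Completeness)}\label{app:compl}

\begin{proof}
In (i), the implication from (a) to (b) is one application of \textsc{co-fix}. The implication from (b) to (c) is Theorem~\ref{thm:cons}, and (c) trivially implies (d). In (ii), provability implies truth in every universe by Theorem~\ref{thm:sound}. It remains to obtain proofs from the two conditions on the generic universe.

We work in that universe. For a possibly open clause $D$ over $\Sigma$, the set $\gr D$ is then $\inst(D)$ with heads taken up to conversion. Let $\Gamma$ be a finite set of possibly open core formulae over $\Sigma$, and let $A$ be an atom with head symbol in $\Sigma$ and class $a$. Call the pair $(\Gamma,A)$ \emph{good} if $(\gr\Gamma,a)\in\nu_P$.

\medskip\noindent\textbf{Analysis}
\begin{enumerate}
\item \emph{If (d) holds, then every $(\bar M,A)\in\inst(M)$ is good.}

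Let $a$ be the class of $A$, and put
\[u=\{(\bar K,b)\in\gr{\bar M}\mid b\ne a\},\qquad J=\{(v,a)\mid v\in\W,\ v\supseteq u\}.\]
We check that $v\models_J\bar M$ for every $v\supseteq u$. By Lemma~\ref{lem:basic}(b), we need $v\cup\gr{\bar K}\models_J b$ for each $(\bar K,b)\in\gr{\bar M}$. If $b=a$, this holds by (int). If $b\ne a$, then $(\bar K,b)\in v$. Lemma~\ref{lem:basic}(c) gives $v\cup\gr{\bar K}\models_J\bar K$, so (hyp) applies.

As $(\bar M,a)\in\gr M$, we have shown that $J\subseteq\T_{P\cup\{M\}}(J)$. Hence $J\subseteq\nu_{P\cup\{M\}}$, and $u\models_{P\cup\{M\}}a$. By (d), $u\models_P a$. No member of $u$ has head $a$, so the last rule used must be (int). Thus $(u,a)\in\nu_P$. Since $u\subseteq\gr{\bar M}$, Lemma~\ref{lem:basic}(a) gives $(\gr{\bar M},a)\in\nu_P$.
\end{enumerate}

\noindent\textbf{Construction}
\begin{enumerate}
\setcounter{enumi}{1}
\item For each good pair $(\Gamma,A)$, list $\Gamma$ as $M_1,\ldots,M_k$, and let $\bar x$ list the free variables of $\Gamma$ and $A$. Put
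\[K_{\Gamma,A}=\forall\bar x\,(M_1\supset\dots\supset M_k\supset A).\]
This is a closed core formula. Let $\Delta$ be the set of all these formulae. It is countable, because $\Sigma$ is.
\end{enumerate}

\noindent\textbf{Verification}
\begin{enumerate}
\setcounter{enumi}{2}
\item \emph{Let $\Gamma$ be a finite set of core formulae and $G$ a pure goal, all over $\Sigma$ and possibly open. If $\gr\Gamma\models_P G$, then $\Delta,\Gamma\seq G$ has a plain proof.}

We use rule induction, for all such $\Gamma$ simultaneously.
\begin{itemize}
\item (int). Here $G$ is an atom $A$ with $(\gr\Gamma,a)\in\nu_P=\T_P(\nu_P)$. So $A$ is convertible to the head of an instance of a program clause, and its head symbol is in $\Sigma$. Thus $(\Gamma,A)$ is good. Apply \textsc{bc} to $K_{\Gamma,A}$, instantiating the variables $\bar x$ by themselves. The premises $\Delta,\Gamma\seq M_i$ have plain proofs by Lemma~\ref{lem:dec}(b).
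\item (hyp). Here $G$ is an atom $A$. Some member of $\Gamma$ has an instance $(\bar K,A')$ with $A'\fb A$ and $\gr\Gamma\models_P\bar K$. Again the head symbol of $A$ is in $\Sigma$. The members of $\bar K$ are core, hence pure. Apply the induction hypothesis and \textsc{bc}.
\item (imp). By purity, $G=M_1\supset G'$ with $M_1$ core. The world in the premise is $\gr{\Gamma\cup\{M_1\}}$. Apply the induction hypothesis and the right rule for $\supset$.
\item (qua), for $\forall x\,G'$. Choose a variable $y$ that is not free in $\Gamma$ or $G$. It is not free in $\Delta$ either. It counts as a ground term, so $\gr\Gamma\models_P G'[x:=y]$ is one of the premises. Apply the induction hypothesis and the right rule for $\forall$.
\item The cases of $\top$, $\land$, $\lor$ and $\exists$ follow from the induction hypothesis and the corresponding right rule. For $\exists$ we keep the same witness.
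\end{itemize}

\item \emph{If $(\Gamma,A)$ is good, then $\Delta,\Gamma\seq\gd A$ has a plain proof.}

Since $\nu_P=\T_P(\nu_P)$, some program clause has an instance $(\bar G,A')$ with $A'\fb A$ and $\gr\Gamma\models_P\bar G$. The goals $\bar G$ are pure because $P$ is. Apply step~3 and \textsc{bc}$\gd{}$.

\item \emph{For every $K\in\Delta$, the sequent $\Delta\seq\gd K$ has a plain proof.}

Let $K=K_{\Gamma,A}$. Start from the proof in step~4, and apply the guarded right rules for $\supset$ and $\forall$. The variables $\bar x$ can serve as eigenvariables, since all members of $\Delta$ are closed.

\item \emph{Part (i).} Assume (d). By Lemma~\ref{lem:dec}(a), the sequent $\Delta\seq\gd M$ reduces to finitely many sequents $\Delta,\bar M\seq\gd A$ with $(\bar M,A)\in\inst(M)$. These have plain proofs by steps~1 and~4. Adding the closed formula $M$ to every context preserves plain proofs. Together with step~5, this shows that $\Delta\cup\{M\}$ witnesses $P\co_\omega M$.

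\item \emph{Part (ii).} If $\emptyset\models_P G$, then $\Delta\seq G$ has a plain proof by step~3. By step~5, one application of \textsc{co-fix} yields $P;\emptyset\seq G$.

\item \emph{Part (iii).} Let $\mathcal F$ be the finite set of core subformulae of $P$ and $M$ (respectively $G$). In step~2, keep only the good pairs with $\Gamma\subseteq\mathcal F$ and $A\in\mathcal F$. Without quantifiers, the body and head of a clause instance are subformulae of that clause. So every goal met in steps~3--7 is a subformula of the given formulae, and every $\Gamma$ is a subset of $\mathcal F$. Those steps therefore go through with this finite $\Delta$. In (i), take $M'$ to be the conjunction of $\Delta\cup\{M\}$ to obtain $P\co M\land M'$.\qed
\end{enumerate}
\end{proof}

\end{document}
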